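\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{url}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\MDA}{\mathsf{MinDisAgree}}
\newcommand{\SAT}{\text{3-}\mathsf{SAT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}

\title{Short Proofs for Correlation Clustering with Same-Cluster Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ailon, Bhattacharya and Jaiswal (2017) studied correlation clustering with at
most $k$ clusters when an oracle reveals whether two vertices share an optimal
cluster. Their principal result is that, under the Exponential Time Hypothesis
(ETH), some constant approximation factor requires $2^{\Omega(k/\poly\log k)}$
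time without the oracle, and $\Omega(k/\poly\log k)$ queries in polynomial
time. Their proof starts from Dinur's PCP theorem and passes through five
reductions. We start from the same theorem and use one. A variable becomes a
path of three equal cliques, a clause becomes a single vertex, and the analysis
is a direct count. The reduction is unconditional, so it also gives lower
bounds under hypotheses that survive the recently announced refutations of ETH.
We also give a short, self-contained proof of their upper bound, with
$O(k^{11}\eps^{-3}\log n)$ queries for a $(1+\eps)$-approximation in place of
$O(k^{14}\eps^{-6}\log k\log n)$.
\end{abstract}

\section{Introduction}

An instance of correlation clustering is a set $V$ of $n$ vertices in which
every pair is marked positive or negative. Given a partition of $V$ into
clusters, a \emph{disagreement} is a positive pair that is separated or a
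negative pair that is not. The \emph{cost} of the partition is its number of
disagreements. The problem $\MDA[k]$ asks for a partition of least cost into at
most $k$ clusters, where $k$ is part of the input.

Bansal et al.~\cite{BBC} found a constant-factor approximation for an
unrestricted number of clusters, and Charikar et al.~\cite{CGW} proved that
this version is $\mathsf{APX}$-hard. For each fixed $k$, Giotis and
Guruswami~\cite{GG} found an approximation scheme.

In the semi-supervised active clustering (SSAC) framework of Ashtiani et
al.~\cite{AKB}, an oracle holds a fixed optimal solution. A \emph{same-cluster
query} names two vertices and learns whether that solution puts them together.
Ailon, Bhattacharya and Jaiswal~\cite{ABJ} proved an upper and a lower bound on
the number of queries needed to approximate $\MDA[k]$ efficiently. We give
simpler proofs of both.

\begin{theorem}[Upper bound]\label{thm:upper}
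For $k\ge2$ and $0<\eps\le1$, a randomized SSAC algorithm finds a
$(1+\eps)$-approximation for $\MDA[k]$ with probability at least $1-4/n^3$,
using $O(k^{11}\eps^{-3}\log n)$ queries and $O(nk^{8}\eps^{-2}\log n)$ time.
\end{theorem}

This implies Theorem~2 of~\cite{ABJ}, which allows
$O(k^{14}\eps^{-6}\log k\log n)$ queries and $n$ times that much time. The
proof there relies on the analysis of two algorithms from~\cite{GG}. Ours
analyses one greedy procedure from scratch.

The lower bound, which Ailon et al.\ regard as their main contribution, is
stated under the following assumption.

\begin{quote}
\emph{Exponential Time Hypothesis (ETH)}~\cite{IP,IPZ}: $\SAT$ on $M$ clauses
cannot be decided in time $2^{o(M)}$.
\end{quote}

\begin{theorem}[Main result: Lower bound]\label{thm:lower}
There are constants $\delta,c>0$ for which ETH implies the following.
\begin{enumerate}
\item No $(1+\delta)$-approximation algorithm for $\MDA[k]$ without queries
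runs in time $2^{O(k/\log^c k)}\poly(n)$.
\item No polynomial-time $(1+\delta)$-approximation algorithm for $\MDA[k]$ in
the SSAC framework makes only $O(k/\log^c k)$ queries.
\end{enumerate}
\end{theorem}

These are the $2^{\Omega(k/\poly\log k)}$ and $\Omega(k/\poly\log k)$ bounds of
\cite[Theorems 3--5]{ABJ}. As usual, for randomized algorithms one assumes the
randomized form of the hypothesis. The original proof applies Dinur's PCP
theorem and then moves through $\mathsf{NAE}6$-$\mathsf{SAT}$,
$\mathsf{NAE}3$-$\mathsf{SAT}$, monotone $\mathsf{NAE}3$-$\mathsf{SAT}$ and
hypergraph $2$-colouring. It ends by quoting the reduction of~\cite{CGW}. We
keep the PCP theorem and replace all five reductions, including the quoted one,
by Lemma~\ref{lem:reduction}.

Two preprints of October 2026 announce that ETH is false~\cite{OpenAI,Claude},
which makes Theorem~\ref{thm:lower} vacuous as worded. We make no use of them.
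Our proof turns either of the excluded algorithms into a $2^{O(M/\log M)}$-time
algorithm for $\SAT$, which is faster than the announced ones. It also gives
lower bounds under the weaker Satisfiability Hypothesis
(Remark~\ref{rem:sh}).

We prove the lower bound first, in Section~\ref{sec:lower}, and the upper bound
in Section~\ref{sec:upper}. The two sections are independent.

\paragraph{Related Works}
The closest reductions also go directly from satisfiability to clustering.
Komusiewicz and Uhlmann~\cite{KU} and Fomin et al.~\cite{FKPPV} prove lower
bounds for exact algorithms. They represent a variable by a cycle with a
separate attachment point for each occurrence. Saha and Subramanian~\cite{SS}
prove an approximation counterpart under Gap-ETH, and deduce a query lower
bound in terms of the optimal cost. Adriaens and Tatti~\cite{AT} simplify the
reduction of~\cite{CGW}. They start from a restricted 2CNF deletion problem,
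use a twelve-vertex gadget for each variable, and show that some optimal
solution treats every gadget consistently.

We take from~\cite{KU} the idea of a single clause vertex that joins one of its
three variable gadgets. The difference is that all occurrences of a literal
attach to the same place in our graph. So there is no consistency between
occurrences to enforce, and we need no lemma on the structure of optimal
solutions. In exchange, we use the bound on occurrences that comes with the PCP
theorem, and our constant $\delta$ is small. Counting triangles with exactly
one negative pair goes back to~\cite{BBC}. Treating a clique of twins as a
weighted vertex is standard~\cite{Guo,FKPPV}. Cao and Xu~\cite{CX}, for
example, use a large clique to make the remaining pairs negligible in a
reduction to cluster deletion.

Our algorithm relabels vertices in batches, each guided by a fresh sample of a
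hybrid solution. This technique is due to Goldreich et al.~\cite{GGR}, and it
is used in~\cite{GG,ABJ} for maximising agreements. Settling large clusters
first and charging misplaced vertices to the optimum are ideas from~\cite{GG},
developed further by Karpinski and Schudy~\cite{KS}. Labelling samples by
queries, and removing queries by trying all answers, are as in~\cite{ABJ}. Our
addition is Lemma~\ref{lem:round}, which gives the batch procedure itself a
multiplicative guarantee. It removes the distinction between instances of large
and small cost.

\section{Time and Query Lower Bounds}\label{sec:lower}

The only outside result in this section is the one from which~\cite{ABJ} also
starts.

\begin{theorem}[Dinur~\cite{Dinur}]\label{thm:pcp}
There are constants $\gamma\in(0,1)$ and $d,\alpha\ge1$ and a polynomial-time
map from 3CNF formulas $\psi$ with $M$ clauses to 3CNF formulas $\phi$ with
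$m=O(M\log^\alpha M)$ clauses such that:
\begin{itemize}
\item each variable occurs in at most $d$ clauses of $\phi$;
\item $\phi$ is satisfiable whenever $\psi$ is;
\item otherwise, every assignment falsifies at least $\gamma m$ clauses of
$\phi$.
\end{itemize}
\end{theorem}

For this formulation see \cite[Theorem 6]{Man}. We may assume that each clause
of $\phi$ has three literals on distinct variables: replacing a shorter clause
$C$ by $C\vee y$ and $C\vee\bar y$ with a fresh variable $y$, twice if
necessary, changes only the constants. Let $p\le3m$ be the number of variables
occurring in $\phi$.

\paragraph{The construction.}
Let $H$ have three nodes $x,w_x,\bar x$ for each variable $x$, and one node for
each clause. Its positive pairs are the edges of the paths
\[
  x \;\text{---}\; w_x \;\text{---}\; \bar x
\]
and the pairs $C\ell$ in which $\ell$ is a literal of the clause $C$. All other
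pairs are negative. To obtain the instance $G$, replace each path node by a
\emph{bag} of $L$ copies. Pairs inside a bag are positive, and all other pairs
inherit their sign from $H$. Clauses remain single vertices.

\begin{lemma}\label{lem:reduction}
Let $L\ge6d$ and $B=pL^2+2mL$.
\begin{enumerate}
\item If $\phi$ is satisfiable, then $G$ has a clustering with $2p$ clusters
and cost at most $B+dm$.
\item If every assignment falsifies at least $u$ clauses, then every clustering
of $G$ has cost at least $B+uL$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix a satisfying assignment. For each variable, make one cluster from the
bag of its true literal and another from its other two bags. Add each clause to
the cluster of one of its true literals. Each variable pays $L^2$ for its cut
path edge. Each clause pays $2L$ for its other two literals, and shares its
cluster with fewer than $d$ other clauses. There are no further disagreements.

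(2) Given a clustering of $G$, pick one vertex from each bag, uniformly and
independently. With the clause vertices, these form a clustered copy of $H$.
Let $X$ count its disagreements between two path nodes, and $Y$ those between a
clause and a path node. Pairs of these two kinds are picked with probability
$1/L^2$ and $1/L$, so the given clustering costs at least
$\mathbb{E}[L^2X+LY]$. It suffices to show that $L^2X+LY\ge B+uL$ for every
clustering of $H$.

The three nodes of each path contain a disagreement: if neither edge is cut,
the negative pair $x\bar x$ lies inside a cluster. Mark one disagreement in
each path, and call the other $e=X-p$ disagreements counted by $X$
\emph{extra}. Call a clause \emph{clean} if no extra pair touches the path of
any of its variables. An extra pair touches at most two paths, so at most $2de$
clauses are not clean.

Set $x$ to true exactly when the nodes $x$ and $w_x$ are separated. Let $C$ be
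a clean clause.
\begin{itemize}
\item $C$ contributes at least $2$ to $Y$. Two of its literals in one cluster
would form an extra pair, so $C$ is separated from at least two of them.
\item If $C$ is false, it contributes at least $3$. Each of its literals
$\ell\in\{x,\bar x\}$ shares a cluster with $w_x$. For $\ell=x$ this is the
definition of the assignment. For $\ell=\bar x$ it holds because the cut edge
$xw_x$ is the only disagreement in that path. Hence, for each of the three
literals, either the positive pair $C\ell$ or the negative pair $Cw_x$ is a
disagreement.
\end{itemize}
At least $u$ clauses are false, and a clause that is not clean falls short of
these bounds by at most $3$. So $Y\ge2m+u-6de$, and
\[
  L^2X+LY\;\ge\;L^2(p+e)+L(2m+u-6de)\;=\;B+uL+eL(L-6d).
\]
The last term is nonnegative.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Put $L=\lceil6d/\gamma\rceil$, $\delta=1/(2L^2)$ and $c=\alpha+1$. Given $\psi$
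with $M$ clauses, construct $\phi$ and $G$, and take
\[
  k=n=3pL+m=O(M\log^\alpha M).
\]
(Any $k$ between $2p$ and $n$ would do. Taking $k=n$ also covers the reading of
$\MDA[k]$ in which the unrestricted optimum is promised to have at most $k$
clusters.) Let $T=B+dm$, and note that $T\le6L^2m$. By
Lemma~\ref{lem:reduction}, the optimum is at most $T$ if $\psi$ is satisfiable.
Otherwise every clustering costs at least
\[
  B+\gamma mL\;\ge\;T+5dm\;>\;(1+\delta)T .
\]
So $\psi$ is satisfiable if and only if a $(1+\delta)$-approximate solution
costs at most $(1+\delta)T$. Since $k/\log^ck=O(M/\log M)$, an algorithm as in
part~1 decides $\SAT$ in time $2^{O(M/\log M)}$, contrary to ETH.

For part~2, suppose a polynomial-time algorithm makes at most $q=O(k/\log^ck)$
queries. Run it on each of the $2^q$ strings of answers, abandon any run that
exceeds its time or query bound, and keep the cheapest valid output. One string
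agrees with the oracle, so we obtain an algorithm excluded by part~1.\qed
\end{proof}

\begin{remark}\label{rem:sh}
The Satisfiability Hypothesis of Stearns and Hunt~\cite{SH} is consistent with
the announced algorithms. It is equivalent to the statement that $\SAT$ has no
$2^{O(M^{1-\beta})}$-time algorithm for any fixed $\beta\in(0,1)$
\cite[Lemma~2.1]{MIT}. Our instances have $k^{1-\beta}=O(M^{1-\beta/2})$. Under
this hypothesis, the same proof therefore excludes time
$2^{O(k^{1-\beta})}\poly(n)$, and polynomial time with $O(k^{1-\beta})$
queries, for every such $\beta$ and the same $\delta$.
\end{remark}

\section{An Algorithm for $\MDA[k]$ in the SSAC Framework}\label{sec:upper}

We may assume $k\le n$. As in~\cite{ABJ}, reading the sign of a pair takes unit
time. We describe a clustering by a labelling $h:V\to[k]$. The algorithm starts
with the oracle's labelling, which it never reads in full. Each round modifies
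$h$, at little cost, so that one of its clusters becomes completely known.

\subsection{The Algorithm}

Let $I$ be the set of labels whose clusters have not yet been output, and let
$R=h^{-1}(I)$. For $v\in R$, let $\Gamma(v)$ consist of $v$ and its positive
neighbours in $R$. For $i\in I$ define
\[
  \dist_h(v,i)=|\Gamma(v)\mathbin{\triangle}h^{-1}(i)| .
\]
Put $\eta=\eps/(512k^3)$ and $s=\lceil3\eta^{-2}\ln n\rceil$. A \emph{sample}
consists of $s$ independent uniform vertices of $R$ with their current labels.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
$\mathsf{QueryPeel}(k,\eps)$

\smallskip
Start with $R=V$, $I=[k]$ and the oracle's labelling $h$.

While $R\ne\emptyset$, put $r=|R|$ and perform the following round.
\begin{enumerate}
\item[(1)] Draw a sample, and let $a$ be its most frequent label.
\item[(2)] Divide $R$ into batches of size $\lceil\eta r\rceil$, the last
possibly smaller. For each batch in turn:
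  \begin{enumerate}
  \item[(a)] Draw a fresh sample. For each $v$ in the batch, let $g(v)$ be a
  label $i\in I$ for which the fewest sample points lie in
  $\Gamma(v)\mathbin{\triangle}h^{-1}(i)$.
  \item[(b)] For each $v$ in the batch, if $h(v)=a$ or $g(v)=a$, set
  $h(v):=g(v)$.
  \end{enumerate}
\item[(3)] Output the cluster $\{v\in R:g(v)=a\}$. Remove it from $R$, and
remove $a$ from $I$.
\end{enumerate}
\end{minipage}}
\end{center}

After step~(2), a vertex of $R$ has $h(v)=a$ exactly when $g(v)=a$. So step~(3)
outputs $h^{-1}(a)$ and preserves $R=h^{-1}(I)$. There are at most $k$ rounds,
and the output is the clustering given by the final $h$.

\paragraph{Reading a label.}
The initial $h$ names the oracle's clusters by a uniformly random injection
into $[k]$, generated on demand. We keep one representative of each cluster met
so far, and find the initial label of a vertex by querying it against them. If
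none matches, the vertex becomes a representative and its cluster receives a
uniformly random unused name. This is equivalent to drawing the whole injection
in advance, so the analysis treats the initial $h$ as fixed.

Step~(2b) makes no queries. It only appends the instruction $(a,g(v))$ to a
list kept at $v$. When $v$ is sampled, we find its initial label and replay its
at most $k$ instructions. Reading a current label thus takes at most $k$
queries and $O(k)$ time.

\subsection{The Analysis}

The samples estimate the densities in $R$ of the sets $h^{-1}(i)$ in step~(1),
and of the sets $\Gamma(v)\mathbin{\triangle}h^{-1}(i)$ in step~(2a). Call a
round \emph{accurate} if all its estimates have error at most $\eta$.

\begin{lemma}\label{lem:round}
An accurate round multiplies $\cost(h)$ by at most $1+\eps/(2k)$.
\end{lemma}

\begin{proof}
Let $f$ be the labelling at the start of the round. Perform the updates in
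step~(2b) one at a time, and call those that change a label \emph{moves}. Each
vertex moves at most once, so there are $D\le r$ moves. A move changes each
value $\dist_h(v,i)$ by at most $1$.

\emph{Each move is cheap.} Suppose $v$ moves from $i=f(v)$ to $j=g(v)$. When
the sample for its batch was drawn, accuracy gave
$\dist_h(v,j)\le\dist_h(v,i)+2\eta r$. Fewer than $\eta r$ moves have happened
since. So just before $v$ moves,
\begin{equation}\label{eq:move}
  \dist_h(v,j)\le\dist_h(v,i)+4\eta r .
\end{equation}
Within $R$, the vertex $v$ is in $\dist_h(v,i)$ disagreements before the move
and $\dist_h(v,j)-1$ after it. It stays separated from all vertices outside
$R$. Hence the whole round raises the cost by at most $4\eta rD$.

\emph{There are few moves.} Suppose $t$ moves of the round precede that of $v$.
Then \eqref{eq:move} gives $\dist_f(v,j)\le\dist_f(v,i)+4\eta r+2t$. One of the
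distinct labels $i,j$ is $a$, so the triangle inequality and accuracy give
\[
  \dist_f(v,i)+\dist_f(v,j)\ge|f^{-1}(i)\mathbin{\triangle}f^{-1}(j)|
  \ge|f^{-1}(a)|\ge r/k-\eta r .
\]
Together these show that $2\dist_f(v,f(v))\ge r/k-5\eta r-2t$. We have
$5\eta\le1/(4k)$, and the first $\lceil D/(4k)\rceil$ moves have $t\le r/(4k)$.
Each vertex making one of these moves is therefore in at least $r/(8k)$
disagreements of $f$. A disagreement has two endpoints, so
\[
  2\cost(f)\ge\frac{D}{4k}\cdot\frac{r}{8k}.
\]
The increase in cost is thus at most
$4\eta rD\le256\eta k^2\cost(f)=\frac{\eps}{2k}\cost(f)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Each set whose density is estimated is determined before its sample is drawn.
By Hoeffding's inequality~\cite{Hoeffding}, conditionally on the past, the
estimate errs by more than $\eta$ with probability at most
$2\exp(-2\eta^2s)\le2n^{-6}$. There are at most $k(k+nk)\le2n^3$ estimates, so
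all rounds are accurate with probability at least $1-4/n^3$. The initial
labelling is optimal. By Lemma~\ref{lem:round}, the approximation factor is
then at most $(1+\eps/(2k))^k\le\exp(\eps/2)\le1+\eps$.

A round draws $O(1/\eta)$ samples, and each needs at most $ks$ queries. The
total is $O(k^2s/\eta)=O(k^{11}\eps^{-3}\log n)$ queries. For the running time,
a round draws at most $n+1$ samples and computes at most $n$ values $g(v)$,
each in time $O(ks)$. The total is $O(nk^2s)=O(nk^8\eps^{-2}\log n)$.\qed
\end{proof}

\section{Conclusion and Open Problems}

The lower bound of~\cite{ABJ} follows from the PCP theorem by one reduction
with a three-node variable gadget. The upper bound follows from one greedy
procedure and the triangle inequality. We have not optimised the exponents in
Theorem~\ref{thm:upper}, and a wide gap remains between $k^{11}$ and the nearly
linear lower bound. It would be interesting to know whether, for fixed $\eps$,
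a polynomial-time algorithm can manage with $k\poly\log n$ queries.

\begin{thebibliography}{99}

\bibitem{AT}
F.~Adriaens and N.~Tatti. Simple algorithms for bad triangle transversals with
applications to correlation clustering. In \emph{ICML}, 2026. arXiv:2602.04463.

\bibitem{ABJ}
N.~Ailon, A.~Bhattacharya, and R.~Jaiswal. Approximate correlation clustering
using same-cluster queries. arXiv:1712.06865, 2017.

\bibitem{AKB}
H.~Ashtiani, S.~Kushagra, and S.~Ben-David. Clustering with same-cluster
queries. In \emph{NIPS}, 2016.

\bibitem{BBC}
N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering.
\emph{Machine Learning}, 56:89--113, 2004.

\bibitem{CX}
Y.~Cao and Y.~Xu. Cluster deletion is as hard to approximate as vertex cover.
arXiv:2608.04883, 2026.

\bibitem{CGW}
M.~Charikar, V.~Guruswami, and A.~Wirth. Clustering with qualitative
information. \emph{J. Comput. Syst. Sci.}, 71(3):360--383, 2005.

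\bibitem{Claude}
Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Hexagon preprint
2610.00577, October 2026.

\bibitem{Dinur}
I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3):12, 2007.

\bibitem{FKPPV}
F.~V. Fomin, S.~Kratsch, M.~Pilipczuk, M.~Pilipczuk, and Y.~Villanger.
Subexponential fixed-parameter tractability of cluster editing.
arXiv:1112.4419, 2011.

\bibitem{GG}
I.~Giotis and V.~Guruswami. Correlation clustering with a fixed number of
clusters. \emph{Theory of Computing}, 2:249--266, 2006.

\bibitem{GGR}
O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to
learning and approximation. \emph{J. ACM}, 45(4):653--750, 1998.

\bibitem{Guo}
J.~Guo. A more effective linear kernelization for cluster editing.
\emph{Theor. Comput. Sci.}, 410:718--726, 2009.

\bibitem{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
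\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{IP}
R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT.
\emph{J. Comput. Syst. Sci.}, 62(2):367--375, 2001.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly
exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4):512--530, 2001.

\bibitem{KS}
M.~Karpinski and W.~Schudy. Linear time approximation schemes for the
Gale--Berlekamp game and related minimization problems. In \emph{STOC}, 2009.

\bibitem{KU}
C.~Komusiewicz and J.~Uhlmann. Cluster editing with locally bounded
modifications. \emph{Discrete Appl. Math.}, 160(15):2259--2270, 2012.

\bibitem{Man}
P.~Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating
densest $k$-subgraph. arXiv:1611.05991, version of October 2026.

\bibitem{MIT}
MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher,
J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

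\bibitem{OpenAI}
OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.
\url{https://github.com/openai/math}.

\bibitem{SS}
B.~Saha and S.~Subramanian. Correlation clustering with same-cluster queries
bounded by optimal cost. In \emph{ESA}, 2019. arXiv:1908.04976.

\bibitem{SH}
R.~E. Stearns and H.~B. Hunt III. Power indices and easier hard problems.
\emph{Math. Systems Theory}, 23:209--225, 1990.

\end{thebibliography}
\end{document}
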